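# Optimal Blind Approximation of Convex Bodies in Two Rounds of Randomized Probing

Claude

*Autonomous unpublished manuscript*

*Abstract*—**An unknown convex set in the unit ball of $R^d$, $d\ge2$, is to be approximated from hyperplane probings, each of which reveals the supporting hyperplane in a chosen direction. The probings are made in rounds of prescribed sizes $N_1,\dots,N_r$, and the results of a round become known only when it ends. It is shown that the least worst-case expected Hausdorff error of a randomized strategy is**

$$\Big(\sum_i N_i+\sum_{i<j}N_iN_j\Big)^{-1/(d-1)}$$

**up to constant factors that depend neither on the dimension nor on the rounds. Two equal rounds are therefore as accurate, up to an absolute factor, as fully sequential probing, and the approximation they produce is certified by the data. For deterministic strategies in a fixed dimension, three equal rounds attain the optimal order. For $d\ge3$, two equal rounds attain it deterministically if and only if Danzer's problem has a positive answer in $R^{d-1}$.**

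## I. Introduction

A hyperplane probing of a convex object measures its support function in one direction. If all $N$ directions are fixed in advance, the worst-case Hausdorff error is of order $N^{-1/(d-1)}$. If each direction may depend on the earlier results, the order becomes $N^{-2/(d-1)}$. We ask how much feedback this improvement really requires. The question matters whenever probings can be made in parallel, as with an array of sensors or a batch of linear optimization problems over a common feasible set.

Geometric probing began with the exact reconstruction of polygons and polytopes [8], [9], and parallel versions of that task were studied in [15]. Lindenbaum and Bruckstein [16] replaced exact reconstruction by *certified approximation* of an arbitrary planar convex set. For a set of unit size, their strategy reaches precision $\varepsilon$ with $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ probings, arranged in $O(\log(1/\varepsilon))$ stages of bisection. They left open the logarithmic gap, the extension to higher dimensions, and the treatment of other metrics.

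The optimal order for sequential probing is now well understood. Rote's analysis of the sandwich algorithm [20], which uses contact points, and Richardson's work on hyperplane probes [19] cover the plane. Sequential methods of Kamenev and others, which also use contact points, cover higher fixed dimensions [17]. Their order matches the classical bounds for approximating a known body by a polytope [7], [10]. At the opposite extreme, Bonito et al. [4] determined the $L_p$ rates for recovering convex functions from samples fixed in advance, in some cases up to logarithmic factors, and showed that grids are generally not optimal. We know of no earlier result on what a bounded number of rounds of hyperplane probings can achieve for $d\ge3$, beyond the case of one round.

Here the problem is solved for randomized strategies and every division into rounds. For rounds of sizes $N_1,\dots,N_r$, put

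$$N=\sum_i N_i,\qquad \Pi=N+\sum_{i<j}N_iN_j. \tag{1}$$

Apart from the term $N$, this counts the pairs of probings in which one may depend on the result of the other. For convex sets in the unit ball, the optimal worst-case expected Hausdorff error is $\Pi^{-1/(d-1)}$, up to absolute constants (Theorem 3). Thus two rounds of $(C/\varepsilon)^{(d-1)/2}$ probings give expected error $\varepsilon\le1$, and further rounds can improve only the absolute constant $C$. The strategy needs neither smoothness nor contact points. The same theorem treats the $L_p$ distances between support functions, and shows that feedback improves the order exactly when $p>d-1$.

We also examine what randomization contributes in a fixed dimension. Three equal deterministic rounds attain the optimal order (Theorem 5). Two attain it up to a logarithmic factor. For $d\ge3$, removing this factor is equivalent to a positive answer to Danzer's problem, which asks for a set of bounded density in $R^{d-1}$ that meets every convex set of volume one (Theorem 4).

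Two rounds suffice for the following reason. After a round of random probings, a large uncertainty can survive only in a small set of directions over which the contact point varies widely. The total variation available to the contact point is limited, so all such sets together are cheap enough to be searched exhaustively in one more round.

Section II makes this limitation precise. Section III defines the problem, and Section IV gives the lower bound. The strategy is described in Section V and analyzed in Sections VI and VII. Section VIII treats deterministic strategies, and Section IX discusses what remains open.

## II. Covering a Convex Function by Nearly Flat Cells

Throughout, $n=d-1$, $B$ is the unit ball of $R^n$, and volume is normalized so that $\operatorname{vol}B=1$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute until Section VIII.

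We use the inequalities of Rogers–Shephard, Bourgain–Milman and Blaschke–Santaló [5], [21]. For a convex body $G$, and a convex body $A=-A$ with polar $A^\circ$, they state that

$$\operatorname{vol}(G-G)\le4^n\operatorname{vol}G,\qquad c^n\le\operatorname{vol}A\cdot\operatorname{vol}A^\circ\le1. \tag{2}$$

Let $\mathcal F$ be the class of convex 1-Lipschitz functions on $R^n$ with $|f(0)|\le1$. Fix $f\in\mathcal F$, put $g(y)=f(y)+|y|^2$, and define

$$D(y,v)=g(y+v)+g(y-v)-2g(y),\qquad M(y,t)=\{v: D(y,v)\le t\}.$$

The set $M(y,t)$ is convex and symmetric. Since $2|v|^2\le D(y,v)\le2|v|+2|v|^2$, we have $\frac t4B\subset M(y,t)\subset B$ for $0<t\le1$. Up to translation, these sets are projections of Macbeath regions [18] of the epigraph of $g$. The first lemma is a version of their standard properties [11].

*Lemma 1:*

(a) $M(y,t)\subset M(y,st)\subset sM(y,t)$ for $s\ge1$.

(b) If the affine function $l$ supports $g$ at $y$, and $0\le\theta\le1$, then $0\le g-l\le\theta t$ on $y+\theta M(y,t)$.

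(c) If $y'\in y+\frac14M(y,t)$, then $\frac14M(y,t)\subset M(y',t)\subset2M(y,t)$.

*Proof:* The function $D(y,\cdot)$ is convex and vanishes at $0$, and $0\le(g-l)(y+v)\le D(y,v)$. This gives (a) and (b).

If $v\in\frac14M(y,t)$, then $y'\pm v\in y+\frac12M(y,t)$, so (b) gives $D(y',v)\le t$. Conversely, let $v\in M(y',t)$. Since $y\pm v/2$ is the midpoint of $y'\pm v$ and $2y-y'$,

$$D(y,v/2)\le\tfrac12D(y',v)+D(y,y'-y)\le\tfrac34t.\qquad\square$$

The numbers $t=1,\frac12,\frac14,\dots$ are called *levels*. For each level choose a maximal set $Z_t\subset B$ whose *cores* $z+\frac1{100}M(z,t)$ are pairwise disjoint. This set is finite. A point $z\in Z_t$, taken together with its level, is called a *cell*. Write $M_z=M(z,t)$ and $m_z=\operatorname{vol}M_z$, and let $\|\cdot\|_z$ be the norm with unit ball $M_z$.

For every $y\in B$, the set $y+\frac1{100}M(y,t)$ meets the core of some cell $z=z_t(y)$ of level $t$. Applying Lemma 1(c) at a common point gives

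$$M(y,t)\subset8M_z,\qquad M_z\subset8M(y,t),\qquad y\in z+0.09M_z. \tag{3}$$

For a single level and a fixed dimension, the next lemma corresponds to the volume-sensitive bound of Arya, Arya, da Fonseca and Mount [1]. The use of polarity and of the volume product comes from [1], [2]. What we need in addition is that all levels can be summed without loss.

*Lemma 2:* For every $f\in\mathcal F$ and $\lambda>0$,

$$\sum_t t^n\,\#\{z\in Z_t: m_z\le\lambda\}\le C^n\lambda. \tag{4}$$

*Proof:* Define the rank of a point $y$ with respect to a slope $q$ by

$$R(y,q)=\operatorname{vol}\{x: g(x)-q\cdot x\le g(y)-q\cdot y\}.$$

We first show that there are absolute constants $c_1,C_1$ such that, for $y\in2B$, a level $t$, and $m=\operatorname{vol}M(y,t)$,

$$\operatorname{vol}\{q\in7B: R(y,q)\le C_1^nm\}\ge c_1^nt^n/m. \tag{5}$$

Consider the closed convex set

$$G=\{q: g(x)\ge g(y)+q\cdot(x-y)-t\ \text{ for all }x\}.$$

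Taking $|x-y|=1$ shows that $G\subset7B$. Let $l$ support $g$ at $y$. Its slope $q_0$ belongs to $G$.

Let $v$ be a boundary point of $M(y,t)$, so that $D(y,v)=t$. After changing the sign of $v$ if necessary, $(g-l)(y+v)\ge t/2$. Hence $(g-l)(y+sv)\ge(s-1)t/2$ for all real $s$. By the Hahn–Banach theorem, this minorant on a line extends to an affine minorant of $g-l$ on $R^n$. Its slope $q'$ satisfies $q'\cdot v=t/2$ and $q_0+q'\in G$. Comparing support functions gives $G-G\supset\frac t2M(y,t)^\circ$. By (2), $\operatorname{vol}G\ge c^nt^n/m$.

Since $\int_{2G}\operatorname{vol}(G\cap(x-G))\,dx=(\operatorname{vol}G)^2$, the set $G$ contains a translate $q_1+A$ of a symmetric convex body with $\operatorname{vol}A\ge2^{-n}\operatorname{vol}G$. Let $q\in q_1+\frac12A$, so that $G-q\supset\frac12A$. Every $x$ counted in $R(y,q)$ satisfies $(q''-q)\cdot(x-y)\le t$ for all $q''\in G$, and therefore $x-y\in2tA^\circ$. By (2),

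$$R(y,q)\le(2t)^n/\operatorname{vol}A\le C_1^nm.$$

This proves (5).

Now put $\Lambda=(2C_1)^n\lambda$ and

$$\Gamma=\{(y,q)\in2B\times7B: R(y,q)\le\Lambda\}.$$

For a fixed $q$, the admissible points $y$ lie in a union of nested sublevel sets, each of volume at most $\Lambda$. Hence $\operatorname{vol}\Gamma\le7^n\Lambda$.

Consider the cells with $\lambda/2<m_z\le\lambda$. If $y$ lies in the core of such a cell of level $t$, then $\operatorname{vol}M(y,t)\le2^n\lambda$. By (5), the section $\Gamma_y=\{q:(y,q)\in\Gamma\}$ then has volume at least $(c_1/2)^nt^n/\lambda$. A point lies in at most one core per level, and a sum of distinct numbers $t^n$ is at most twice its largest term. Thus, summing over these cells,

$$\sum t^n\,\mathbf 1[y\text{ lies in the core of }z]\le C^n\lambda\operatorname{vol}\Gamma_y.$$

Each core has volume at least $100^{-n}\lambda/2$. Integrating over $y$ shows that these cells contribute at most $C^n\lambda$ to (4). Adding the bounds for $\lambda,\lambda/2,\lambda/4,\dots$ completes the proof. $\square$

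## III. A Formal Definition of Probing in Rounds

Let $\mathcal K$ be the family of nonempty compact convex subsets of the unit ball of $R^d$. Probing $K\in\mathcal K$ in a unit direction $u$ returns

$$h_K(u)=\max_{x\in K}u\cdot x.$$

Let $\sigma$ be the uniform probability measure on the sphere, and put $\delta_p(K,K')=\|h_K-h_{K'}\|_{L_p(\sigma)}$. The Hausdorff distance is $\delta_\infty$.

*Definition:* A *schedule* is a sequence of positive integers $N_1,\dots,N_r$. A strategy for it makes at most $N_i$ probings in round $i$. Their directions may depend on the results of the earlier rounds and on random choices. The strategy then outputs a compact convex set $\hat K$. The optimal error of the schedule is

$$e_p=\inf_{\text{strategies}}\ \sup_{K\in\mathcal K}E\,\delta_p(K,\hat K).$$

*Definition:* A member of $\mathcal K$ is *consistent* if it agrees with the results obtained so far. The *uncertainty* $U(u)$ is the supremum of $h_{K'}(u)-h_{K''}(u)$ over consistent sets $K',K''$.

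The function $U$ is determined by the data, and every consistent $\hat K$ satisfies $\delta_p(K,\hat K)\le\|U\|_p$. Our upper bounds are bounds on $U$, so they yield certified approximations in the sense of [16].

Put $N'=N-\max_iN_i+1$. Every probing belongs to at least $N'-1$ of the pairs counted in (1), and every such pair has a member outside a fixed largest round. Hence

$$\tfrac12NN'\le\Pi\le NN'. \tag{6}$$

To pass from sets to functions, fix $J\le16^n$ unit vectors $e$ such that every direction is within angle $\pi/4$ of one of them. In the *chart* of $e$, identify $e^\perp$ with $R^n$ and write

$$u(y)=\frac{e+y}{\sqrt{1+|y|^2}},\qquad f(y)=h_K(e+y)=\sqrt{1+|y|^2}\;h_K(u(y)). \tag{7}$$

Then $f\in\mathcal F$, and probing in direction $u(y)$ evaluates $f(y)$. The sets $u(B)$ of the $J$ charts cover the sphere. In a chart, $\sigma$ has density $\omega_n(1+|y|^2)^{-d/2}/(d\omega_d)$ with respect to normalized volume, where $\omega_j$ is the Lebesgue measure of the unit $j$-ball. Since $2/d\le\omega_d/\omega_n\le2$, this density lies between $c^n$ and $1$ on $2B$.

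## IV. A Lower Bound for Every Schedule

The bound comes from a ball with randomly placed flat faces, each of which may carry a low peak. The last step is the usual bit-flipping argument of Assouad.

*Theorem 1:* For every $d\ge2$, every schedule, every $1\le p\le\infty$, and every integer $k$ with $N'\le k\le N$,

$$e_p\ge c^{1+n/p}\,(Nk)^{-1/n}(k/N)^{1/p}. \tag{8}$$

*Proof:* Let $S(u,\alpha)$ be the closed spherical cap of angular radius $\alpha$ about $u$. Its measure is proportional to $\int_0^\alpha\sin^{n-1}\varphi\,d\varphi$. For $\beta\le\alpha\le\pi/2$ it follows that

$$(c\alpha)^n\le\sigma(S(u,\alpha))\le(C\alpha)^n,\qquad \frac{\sigma(S(u,\beta))}{\sigma(S(u,\alpha))}\le\Big(\frac{\pi\beta}{2\alpha}\Big)^n.$$

Put $m=4k$ and $\alpha=c_0m^{-1/n}$, with $c_0\le\pi/12$ a small absolute constant. We can choose directions $u_1,\dots,u_m$ greedily at mutual angles greater than $6\alpha$. The caps $S_j=S(u_j,3\alpha)$ are disjoint. Put $\beta=\frac{2\alpha}\pi(k/N)^{1/n}$.

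Choose independently a uniform direction $z_j\in S(u_j,\alpha)$ and a fair bit $s_j$ for each $j$. Let $K\in\mathcal K$ be the convex hull of

- the ball of radius $\frac12$ about the origin,
- the discs $\{\frac12z_j+x: x\perp z_j,\ |x|\le\frac12\tan\alpha\}$, and
- the peaks $\frac12(1+\tan\alpha\tan\beta)z_j$ for which $s_j=1$.

At angle $\varphi$ from $z_j$, the support function of the $j$th disc is $\cos(\varphi-\alpha)/(2\cos\alpha)$. This is at least $\frac12$ exactly when $\varphi\le2\alpha$. The support function of the peak exceeds that of the disc by $\tan\alpha\,\sin(\beta-\varphi)/(2\cos\beta)$.

Consequently $h_K$ does not depend on $(z_j,s_j)$ outside $S_j$, and does not depend on $s_j$ outside $S(z_j,\beta)$. On $I_j=S(z_j,\beta/2)$, flipping $s_j$ changes $h_K$ by at least $\alpha\beta/8$.

It suffices to bound the average error of a deterministic strategy. Call $j$ *found* if some probing falls in $S(z_j,\beta)$. Fix a largest round. Fewer than $k$ of the caps $S_j$ are probed in the other rounds.

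Condition on all variables except $(z_j,s_j)$. Whether $S_j$ is probed before the largest round is then determined. If it is not, the directions of that round are also determined, and each one in $S_j$ falls in $S(z_j,\beta)$ with probability at most $k/N$. Summing over $j$, the expected number of found indices is at most $k+N\cdot k/N=m/2$.

If $j$ is not found, flipping $s_j$ changes no result, and hence leaves the output unchanged. For at least one of the two values of $s_j$, the $L_p$ error on $I_j$ is then at least $\frac{\alpha\beta}{16}\sigma(I_j)^{1/p}$. The fraction $F$ of indices with such an error therefore satisfies $EF\ge\frac14$. The caps $I_j$ are disjoint and $0\le F\le1$, so

$$\delta_p(K,\hat K)\ge\tfrac{\alpha\beta}{16}\,F\,\big(m\,\sigma(I_1)\big)^{1/p}.$$

Finally, $\alpha\beta\ge c(Nk)^{-1/n}$ and $m\,\sigma(I_1)\ge c^nk/N$. $\square$

*Note:* The face of $K$ in direction $u$ is determined by $h_K$ near $u$. The bound therefore also holds if each probing reveals the whole contact face.

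## V. The Probing Strategy

After the first round, define

$$\rho(u,v)=\sup\big|\,[h_{K'}(u)-h_{K'}(v)]-[h_{K''}(u)-h_{K''}(v)]\,\big|, \tag{9}$$

where $K',K''$ range over the sets consistent with that round. This is a pseudometric on directions, with $\rho(u,v)\le2|u-v|$. It bounds the uncertainty that will remain at $u$ once $v$ has been probed, whatever the result at $v$ may be. The whole second round can therefore be planned at once.

> **The Probing Strategy** (with parameters $a\ge1$ and $b\ge0$)
>
> *Round 1.* Probe $a$ independent, uniformly distributed directions. Let $V$ be the set of these directions, and form $\rho$.
>
> *Round 2.* Repeat $b$ times: add to $V$ a direction whose $\rho$-distance from $V$ is largest. Then probe all the added directions.
>
> *Output* the intersection of the unit ball with the measured supporting halfspaces.

The selection rule is Gonzalez's farthest-point rule [12]. The output is consistent, and

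$$U(u)\le\rho(u,V) \tag{10}$$

because all sets consistent with both rounds have the same support values on $V$.

The number $\rho(u,v)$ is the length of the range of $h_K(u)-h_K(v)$ allowed by the first round. It can be found by two convex programs whose variables are the contact points. The cells of Section II enter only the analysis.

## VI. The Uncertainty Left by the First Round

Fix $f\in\mathcal F$ and a finite set $X\subset R^n$ of evaluated points.

*Definition:* A cell $z$ of level $t<1$ is *settled* if $X$ meets $y+\frac1{100}M_z$ for every $y\in z+\frac15M_z$. All cells of level 1 are settled.

*Lemma 3:* Let $z$ be a settled cell of level $t$, and let $l$ support $g$ at $z$. Suppose that $f'\in\mathcal F$ and $|f'-f|\le t$ on $X\cap2B$. Then $\psi=f'+|\cdot|^2-l$ satisfies

$$|\psi(y)|\le7t,\qquad|\psi(y)-\psi(y')|\le120\,t\,\|y-y'\|_z\qquad\text{for }y,y'\in z+\tfrac1{10}M_z.$$

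*Proof:* Let $t<1$ and $X'=X\cap(z+\frac14M_z)$. By Lemma 1(b), $|\psi|\le2t$ on $X'$. Since $z+\frac15M_z\subset X'+\frac1{100}M_z$, comparison of support functions shows that the convex hull of $X'$ contains $z+0.19M_z$. Hence $\psi\le2t$ there.

Take $x\in X'$ with $\|x-z\|_z\le0.01$. For $\|y-z\|_z\le0.17$, convexity gives

$$\psi(y)\ge2\psi(x)-\psi(2x-y)\ge-6t.$$

A convex function that varies by at most $8t$ on a ball of radius $0.17$ has Lipschitz constant at most $8t/0.07<120t$ on the concentric ball of radius $0.1$.

For $t=1$, use Lemma 1(b) together with three facts: $|f'-f|\le6$ on $2B$, the function $\psi$ is 8-Lipschitz on $2B$, and $|v|\le\|v\|_z$. $\square$

Define two sums over the unsettled cells of all levels:

$$\Phi=\sum t^n,\qquad\Psi=\sum t^nm_z.$$

Let $\mathcal W$ be the set of differences $w=f'-f''$, where $f',f''\in\mathcal F$ agree with $f$ on $X$. Put $W(y)=\sup_{w\in\mathcal W}|w(y)|$.

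*Lemma 4:* We have $\int_BW^n\le C^n\Psi$. Moreover, for every $\varepsilon>0$, the set $\{y\in B:W(y)>\varepsilon\}$ can be divided into at most $(C/\varepsilon)^n\Phi$ parts such that, for every $w\in\mathcal W$, both $w(y)$ and $w(y)/\sqrt{1+|y|^2}$ vary by at most $\varepsilon$ on each part.

*Proof:* If $z_t(y)$ is settled, then $W(y)\le14t$ by (3) and Lemma 3. So if $W(y)>0$, there is a largest level $t<1$ at which $z=z_t(y)$ is unsettled. Assign $y$ to this cell, and let $Y_z\subset z+0.09M_z$ be the set of points assigned to $z$. The cell $z'=z_{2t}(y)$ is settled, so $W\le28t$ on $Y_z$. This proves the integral bound.

For the second claim, only cells with $t>\varepsilon/28$ matter. For $y\in Y_z$, (3) gives

$$M_z\subset8M(y,t)\subset8M(y,2t)\subset64M_{z'}. \tag{11}$$

Suppose that $y'\in Y_z$ and $\|y'-y\|_z\le\theta\le1/6400$. Then $y$ and $y'$ both lie in $z'+\frac1{10}M_{z'}$, and Lemma 3 gives $|w(y)-w(y')|\le Ct\theta$. Since $|w(y)|\le28t$ and $|y-y'|\le\theta$, the same kind of bound holds for $w/\sqrt{1+|\cdot|^2}$.

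Take $\theta=c\varepsilon/t$ with $c$ small, and divide $Y_z$ into at most $(C/\theta)^n$ parts of $\|\cdot\|_z$-diameter at most $\theta$. Summing over the unsettled cells gives the claim. $\square$

For each cell, cover $z+\frac15M_z$ by at most $81^n$ translates of $\frac1{200}M_z$ with centers in that set. Call these translates the *test sets* of the cell. They lie in $z+\frac14M_z\subset2B$. If $X$ meets all of them, the cell is settled.

*Lemma 5:* Fix a chart and $f\in\mathcal F$. Draw $a$ independent uniform directions, and let $X$ consist of the points $y$ for which $u(y)$ is drawn. Then

$$E\Phi\le C^n/a,\qquad E\Psi\le C^n/a^2.$$

*Proof:* By the density bound of Section III, a cell is unsettled with probability at most $81^ne^{-\gamma m_z}$, where $\gamma=c^na$. Summing over all cells and using Lemma 2,

$$\sum t^ne^{-\gamma m_z}=\int_0^\infty\gamma e^{-\gamma\lambda}\sum_{m_z\le\lambda}t^n\;d\lambda\le C^n/\gamma.$$

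This bounds $E\Phi$. The bound on $E\Psi$ follows in the same way from $me^{-\gamma m}\le(2/\gamma)e^{-\gamma m/2}$. $\square$

## VII. An Upper Bound for Every Schedule

*Theorem 2:* For every $d\ge2$ and $K\in\mathcal K$, the strategy of Section V ends with

$$E\|U\|_\infty^n\le\frac{C^n}{a(b+1)}. \tag{12}$$

Its first round alone gives $E\|U\|_n^n\le C^n/a^2$.

*Proof:* Let $0<\varepsilon<\|U\|_\infty$, and continue the selection rule for one extra step. The successive largest distances do not increase. By (10), we obtain $b+1$ directions whose $\rho$-distances from each other, and from all directions of the first round, exceed $\varepsilon$.

Assign each of them to a chart in which it equals $u(y)$ with $y\in B$. Its distance from the first round shows, through (7), that $W(y)>\varepsilon$. Two directions assigned to the same chart cannot lie in the same part of Lemma 4, since their $\rho$-distance would then be at most $\varepsilon$. Hence $b+1\le(C/\varepsilon)^n\sum_{\text{charts}}\Phi$. Letting $\varepsilon$ increase to $\|U\|_\infty$ gives

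$$\|U\|_\infty^n\le\frac{C^n}{b+1}\sum_{\text{charts}}\Phi. \tag{13}$$

This holds for any nonempty first round, random or not. Lemma 5 and $J\le16^n$ now give (12).

For the last claim, $U(u(y))\le W(y)$ in every chart. Thus $\|U\|_n^n\le C^n\sum_{\text{charts}}\Psi$, and Lemma 5 applies again. $\square$

We can now prove the main result.

*Theorem 3:* There are absolute constants $c,C>0$ with the following property. For every $d\ge2$, every schedule, and every $p$ with $n\le p\le\infty$, the optimal error of randomized strategies on $\mathcal K$ satisfies

$$c\,\Pi^{-1/n}\Big(\frac\Pi{N^2}\Big)^{1/p}\le e_p\le C\,\Pi^{-1/n}\Big(\frac\Pi{N^2}\Big)^{1/p}. \tag{14}$$

In particular, the optimal expected Hausdorff error lies between $c\,\Pi^{-1/(d-1)}$ and $C\,\Pi^{-1/(d-1)}$. For $1\le p<n$, every schedule satisfies $c^nN^{-2/n}\le e_p\le CN^{-2/n}$. The upper bounds also hold for the expected certified error $E\|U\|_p$.

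*Proof:* The lower bounds follow from Theorem 1 and (6), with $k=N'$ when $p\ge n$ and $k=N$ when $p<n$.

For the upper bounds, we split the schedule into two consecutive groups of rounds. Let round $i$ be the first by whose end at least $N/2$ probings have been made. Let $s<N/2$ and $s'$ count the probings before and after this round. Then $s+s'\ge N'-1$.

- If $s'\ge s$, cut after round $i$. The groups have sizes $a\ge N/2$ and $b=s'$, with $b+1\ge N'/2$.
- If $s>s'$, cut before round $i$. The groups have sizes $a=s\ge N'/2$ and $b>N/2$.

In both cases $a(b+1)\ge NN'/4$. Treat each group as one round. Run the strategy with parameters $a$ and $\lfloor b/2\rfloor$, and spend the remaining probings on further independent uniform directions. At least $N/2$ directions are then uniform, so Theorem 2 and Jensen's inequality give

$$E\|U\|_\infty\le C(NN')^{-1/n},\qquad E\|U\|_n\le CN^{-2/n}.$$

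The second inequality covers $p\le n$. For $p\ge n$, use $\|U\|_p\le\|U\|_\infty^{1-n/p}\|U\|_n^{n/p}$, Hölder's inequality, and (6). $\square$

## VIII. Probing Without Randomization

In this section constants may depend on $d$, and $N$ denotes the size of *each* round. By Theorem 1, the best possible order for a fixed number of equal rounds is $N^{-2/n}$.

For a finite subset of $[0,1]^n$, consider the supremum of the Lebesgue measures of the convex subsets of the cube that miss it. Let $\Delta(k)$ be the infimum of this quantity over all sets of $k$ points, and put

$$\Delta^*=\sup_kk\,\Delta(k).$$

For $n=1$ we have $\Delta^*=1$. In general, the $\varepsilon$-net theorem [13] and John's theorem [14] give $\Delta(k)\le C\log(2k)/k$; see [22].

For $n\ge2$, Danzer's problem asks whether some subset of $R^n$, with $O(T^n)$ points in the ball of radius $T$ about the origin, meets every convex set of volume one. By Solomon and Weiss [22, Theorem 1.4], together with John's theorem, such a set exists if and only if $\Delta^*<\infty$. To our knowledge the problem is open.

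*Theorem 4:* Let $E_N$ be the least worst-case Hausdorff error on $\mathcal K$ of a deterministic strategy with two rounds of $N$ probings. Then $E_N\le C(\log(2N)/N^2)^{1/n}$, and

$$c\,(\Delta^*)^{1/n}\le\liminf_{N\to\infty}N^{2/n}E_N\le\limsup_{N\to\infty}N^{2/n}E_N\le C\,(\Delta^*)^{1/n}. \tag{15}$$

Thus $E_N=O(N^{-2/n})$ holds for $d=2$. For $d\ge3$ it holds if and only if Danzer's problem has a positive answer in $R^{d-1}$.

*Proof:* There are $k$ points in $[-2,2]^n$ that meet every convex subset of this cube of volume greater than $C\Delta(k)$. If they belong to $X$, every unsettled cell has $m_z\le C\Delta(k)$. By Lemma 2,

$$\Phi\le C\Delta(k)\quad\text{for every }f\in\mathcal F. \tag{16}$$

Use such points in every chart, with $k=\lfloor N/J\rfloor$, and apply (13). This proves both upper bounds, the case $N<J$ being trivial.

For the lower bound, fix $k$. We show that $E_N\ge c\,(k\Delta(k)/N^2)^{1/n}$ for all large $N$, with $c$ independent of $k$. Work in one chart, with pole $e$ and with Lebesgue measure. Let $X$ be the set of points probed in the first round, and put $\Omega=[0,1]^n$.

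*Step 1: Many congruent holes.* Cut $\Omega$ into $T^n$ open cubes, where $T=\lceil(2N/k)^{1/n}\rceil$. For large $N$ we have $T^n\le4N/k$. At least half of these cubes contain at most $k$ points of $X$. By John's theorem, each such cube contains a rectangular box of volume at least $c\Delta(k)T^{-n}$ that misses $X$.

The boxes of volume at least $c\Delta(k)$ in the unit cube form a compact family. Hence there is a finite list of centered boxes, depending only on $n$ and $k$, such that every member of the family contains a translate of a listed box. We may take the listed boxes to have volume at least $4^{-n}c\Delta(k)$ and sides that are integer multiples of their shortest side. Indeed, halving a box makes it fit into all nearby boxes, and rounding its sides down loses at most another factor $2^n$.

It follows that one closed centered box $H$, of volume at least $ck\Delta(k)/N$, has a translate missing $X$ in at least a fraction $\eta=\eta(n,k)>0$ of the small cubes. Call these cubes *marked*. In suitable orthonormal coordinates,

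$$H=\{v:\|v\|\le\tau\},\qquad\|v\|=\max_j|v_j|/\mu_j,$$

where the $\mu_j$ are positive integers bounded by some $\mu=\mu(n,k)$. Let

$$Q=\prod_j\{0,1/\mu_j,\dots,(\mu_j-1)/\mu_j\}.$$

The volume of $H$ is $(2\tau)^n\,\#Q$.

*Step 2: Holes close to a lattice.* Take a large integer $\kappa$, and choose $j$ with $(1-\kappa^{-n})^j<\eta$. Subdivide $\Omega$ for $j$ generations, giving every cube $\kappa^n$ children. If every subdivided cube had a child disjoint from the marked cubes, the marked volume would be at most $(1-\kappa^{-n})^j$. So some cube of side at least $\kappa^{-j}$ has all its children meeting marked cubes.

Let $y_0$ be its center and $2\sqrt n\,\ell$ its side. It contains $y_0+\ell q$ for every $q\in Q$. Hence for each $q$ there is a box $y_q+H\subset\Omega$ missing $X$, all of whose points lie within

$$\xi=2n\ell/\kappa+\sqrt n/T$$

of $y_0+\ell q$. Choosing first $\kappa$ and then $N$ large in terms of $n$ and $k$, we ensure that $(\sqrt n+1)\xi<\ell/(4\mu^2)$.

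*Step 3: A convex function with a vertex in every chosen hole.* Define

$$L_q(y)=q\cdot(y-y_0)-\tfrac\ell2|q|^2,\qquad F_q(y)=L_q(y)+\tfrac14\|y-y_q\|,\qquad F=\max_{q\in Q}F_q.$$

At $y_0+\ell q$ we have $L_q-L_{q'}=\frac\ell2|q-q'|^2$. The definition of $Q$ gives $\|q-q'\|\le|q-q'|^2$. Therefore, on $y_q+H$ and for $q'\ne q$,

$$F_q-F_{q'}\ge\tfrac\ell4|q-q'|^2-(\sqrt n+1)\xi>0.$$

So the boxes $y_q+H$ are disjoint, and $F=F_q$ on $y_q+H$.

*Step 4: Hiding a perturbation.* Put $\nu=\lfloor(N/\#Q)^{1/n}\rfloor+1$ and $\zeta=\tau/(8\nu)$. Cut each $y_q+\frac18H$ into $\nu^n$ open boxes $\{y:\|y-x\|<\zeta\}$. There are more than $N$ of these boxes in all. For a center $x\in y_q+\frac18H$ and $s\in\{0,1\}$, define the convex function

$$F_{x,s}(y)=\max\Big\{F(y),\ L_q(y)+\tfrac\tau{16}+\tfrac18\max(\|y-x\|,s\zeta)\Big\}.$$

Outside $y_q+H$, the second term is at most $L_q(y)+\frac{5\tau}{64}+\frac18\|y-y_q\|\le F_q(y)$. Thus all these functions agree with $F$ on $X$.

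The functions $F_{x,0}$ and $F_{x,1}$ agree outside the open box about $x$. Since $F(x)\le L_q(x)+\tau/32$, they differ by $\zeta/8$ at $x$. For $N\ge\#Q$,

$$\zeta\ge\tfrac\tau{16}(\#Q/N)^{1/n}\ge c\,(k\Delta(k)/N^2)^{1/n}.$$

*Step 5: Passing to sets.* Each $F_{x,s}$ is a maximum of finitely many affine functions $v\cdot y+\gamma$ with $|v|,|\gamma|\le R$, where $R$ depends only on $n$. Put $R'=R+2R\sqrt n$. Take the convex hull of the corresponding points $v+\gamma e$ and the disc $\{v-R'e: v\perp e,\ |v|\le R\}$.

Its support function at $e+y$ is $\max(F_{x,s}(y),R|y|-R')$, which equals $F_{x,s}(y)$ on $\Omega$. In directions $u$ with $u\cdot e\le0$, its support function is that of the disc. Scaling by $1/(R+R')$ gives a set $K_{x,s}\in\mathcal K$.

All these sets give the same results in the first round, so they receive the same second round. That round misses the open box about some $x$. The sets $K_{x,0}$ and $K_{x,1}$ are then indistinguishable, although their Hausdorff distance is at least $c\zeta$. This proves the claim, and taking the supremum over $k$ gives (15). $\square$

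With a third round, the first round need not meet every large convex set. It only has to leave few unsettled cells for each convex function, and this can be arranged by an entropy argument. We use Bronshtein's theorem [6]: a uniformly bounded, uniformly Lipschitz class of convex functions on a cube in $R^n$ has a $t$-net in the supremum norm with at most $\exp(Ct^{-n/2})$ members.

*Theorem 5:* For every $d\ge2$ and $N\ge1$, there is a deterministic strategy with three rounds of $N$ probings that ends with $\|U\|_\infty\le CN^{-2/n}$ for every $K\in\mathcal K$. The constant depends only on $d$.

*Proof:* Put $\varepsilon=N^{-2/n}$. The charts can be treated in parallel, so it suffices to determine an unknown $f\in\mathcal F$ on $B$ within $C\varepsilon$, using three rounds of $CN$ evaluations.

We need the following two-round procedure. For $0<\theta\le1$, evaluate the points of (16) with $k=\lceil\theta^{-2n/3}\rceil$. Then apply Lemma 4 to any consistent function, and evaluate one point in each part. This determines a member of $\mathcal F$ on $B$ within $\theta$. All evaluations lie in $[-2,2]^n$, and their number is at most

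$$k+C\theta^{-n}\log(2k)/k\le C\theta^{-2n/3}. \tag{17}$$

*The first round.* For each level $t$, choose $\mathcal F_t\subset\mathcal F$ of size at most $\exp(Ct^{-n/2})$ such that every member of $\mathcal F$ is within $t/8$ of a member of $\mathcal F_t$ on $2B$. For $\phi\in\mathcal F_t$, consider only its cells of level $t$. By Lemma 2 and the disjointness of the cores, they number at most $C\lambda/t^n+C/\lambda$ for every $\lambda>0$, and hence at most $Ct^{-n/2}$.

So at most $\exp(Ct^{-n/2})$ sets are unions of level-$t$ test sets of a single $\phi\in\mathcal F_t$. A subset of $2B$ of normalized volume $v$ is missed by $N$ uniform points of $2B$ with probability at most $\exp(-2^{-n}Nv)$. A union bound over all these sets and all levels yields a fixed set $X\subset2B$ of $N$ points with the following property: every such union that misses $X$ has volume at most $Ct^{-n/2}/N$. The first round evaluates $f$ on $X$.

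A point $y$ lies in $z+\frac14M_z$ for at most $400^n$ cells of one level. Indeed, by Lemma 1(c), their disjoint cores lie in $y+2M(y,t)$ and have volume at least $200^{-n}\operatorname{vol}M(y,t)$. Every unsettled cell has a test set missing $X$. Hence the unsettled level-$t$ cells of any $\phi\in\mathcal F_t$ satisfy $\sum m_z\le Ct^{-n/2}/N$. Splitting them at volume $\lambda=t^{n/4}N^{-1/2}$ and using Lemma 2, we find that their number is at most

$$\frac{C\lambda}{t^n}+\frac{Ct^{-n/2}}{N\lambda}\le Ct^{-3n/4}N^{-1/2}. \tag{18}$$

*The other two rounds.* Choose a consistent $f_0\in\mathcal F$, and choose $\phi_t\in\mathcal F_t$ within $t/8$ of $f_0$ on $2B$. At level $t$, use the cells of $\phi_t$. Lemma 3, with $\phi_t$ as the reference function, applies to every consistent function.

For $y,v\in B$, the second differences of $\phi_t$ and $\phi_{2t}$ differ by at most $3t/2$. By Lemma 1(a), the inclusion (11) therefore persists in the form $M_{z_t(y)}\subset128M_{z_{2t}(y)}$.

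If $z_t(y)$ is settled for some $t\le\varepsilon$, then $f(y)$ is already known within $14\varepsilon$. Assign every other $y\in B$ to the cell $z=z_t(y)$ at the largest level $t$ for which this cell is unsettled. Then $\varepsilon/2<t<1$, and $z_{2t}(y)$ is settled. By Lemma 3, there is a known affine function $l$ with

$$\big|f+|\cdot|^2-l\big|\le14t\quad\text{on }y+\tfrac1{12800}M_z.$$

By John's theorem, there is a linear map $A$ with $A[-3,3]^n\subset\frac1{12800}M_z$ and $\operatorname{vol}(AB)\ge cm_z$. Cover the points assigned to $z$ by at most $C$ sets $y+AB$ whose centers are assigned to $z$. For each center, the function

$$x\mapsto\frac1{28t}\big(f+|\cdot|^2-l\big)(y+Ax)$$

is convex and bounded in absolute value by $\frac12$ on $[-3,3]^n$. It is thus 1-Lipschitz on $[-2,2]^n$, and agrees there with a member of $\mathcal F$.

Apply the two-round procedure to all these functions simultaneously, with $\theta=\varepsilon/(2t)$. This determines $f$ within $14\varepsilon$ on all of $B$. By (17) and (18), the number of evaluations is at most

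$$\sum_{t>\varepsilon/2}Ct^{-3n/4}N^{-1/2}(t/\varepsilon)^{2n/3}\le C\varepsilon^{-3n/4}N^{-1/2}=CN.\qquad\square$$

## IX. Discussion

For randomized probing of convex sets in a known ball, one number, $\Pi$, determines the worst-case Hausdorff accuracy of a schedule up to an absolute factor. The order of the rounds does not matter. A small preliminary round is worth as much as a small corrective round of the same size, and holding back any fixed fraction of the probings for a second round already gives the optimal order.

The analysis follows the tradition of studying random points through Macbeath regions [3]. Its particular feature is that the points are sampled in the space of directions, where the uniform measure is known beforehand. The first round then supplies the geometry in which the second round should be evenly spread.

Several questions remain. Theorem 4 identifies the deterministic two-round problem with Danzer's problem but does not decide it. The first round in Theorem 5 comes from an existence argument, and an explicit construction would be useful. Our bounds are also expressed through the radius of an enclosing ball, whereas those of [16] use the perimeter. It would be interesting to know how many rounds are needed for a bound in terms of surface area, which can be much smaller for elongated objects.
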